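# Successive Minima of the Wishart Inverse: The Large-System Limit of Integer-Forcing Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the successive minima of the form $a^\dagger(I_N+\rho H^\dagger H)^{-1}a$ on Gaussian integer vectors, where $H$ is an $M\times N$ matrix with independent complex Gaussian entries and $N\to\infty$. Unit vectors give the rates of the MMSE receiver, while the minima give those of the integer-forcing receiver. We find the integer-forcing sum rate per stream up to a vanishing error when $M\ge N$ or $\limsup M/N<1$, for a signal-to-noise ratio $\rho$ that depends arbitrarily on $N$. If $\liminf M/N>1$, integer forcing coincides with MMSE. If $M=N$, it does so for $\rho\ll N^2/\ln^2N$, and its rate is $\ln(\rho\ln N/N)$ for $\rho\ge4N^2/\ln^2N$. If $\limsup M/N<1$, its rate is the larger of the MMSE rate and the mutual information per stream minus $\ln(N/\pi e)$. The same formulas hold when all streams have equal rates, except in one crossover window, where we find that rate up to an additive constant.

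## 1. Introduction

Much of what is known about large multi-antenna systems comes from random matrix theory. The mutual information per antenna has an explicit limit, and so does the signal to interference and noise ratio (SINR) of the minimum mean square error (MMSE) and zero-forcing receivers [1, 2]. The fluctuations of the SINR were found in [3]. Its tails were computed by Moustakas [4], who expressed it through a diagonal element of the Wishart resolvent and obtained the exponential form $\gamma^M(1+\gamma)^{-N}e^{-N\gamma/\rho}$ for its density.

These receivers are attractive because they consist of a linear filter followed by single-stream decoders. However, they are not the best receivers of that kind. The integer-forcing (IF) receiver [5], built on compute-and-forward [6], lets each decoder recover an integer combination of the streams. It includes the MMSE and the lattice-reduction-aided [7] filters as special cases, and with few antennas it comes close to joint decoding [5, 8]. It is natural to ask how much of this advantage survives in large arrays.

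To our knowledge, no large-system formula for IF is available. Its rates are given by the successive minima of a random lattice, and previous work provides bounds. By Minkowski's theorem, the sum rate is within about $\ln N$ per stream of the mutual information [9]. A union bound over integer vectors controls the outage probability for unitarily invariant channels [10]. With one receive antenna, fixed power and many transmitters, the best integer vector is typically a unit vector [11]. Sharp results on short vectors are known for Haar-random lattices [12, 13], but they rest on mean value formulas that do not apply here.

In this paper we obtain sharp asymptotics for i.i.d. Rayleigh channels with $M\ge N$ or $\limsup M/N<1$, at any signal-to-noise ratio. The starting point is that each integer vector, once normalized, has the SINR distribution studied in [4]. The receiver can choose among very many vectors, so the *upper* tail of that distribution decides its performance. This gives converse bounds. Most of the work lies in showing that these bounds are attained, and attained by $N$ linearly independent vectors.

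*Outline:* Section 2 defines the receivers and states the results. Section 3 contains the proofs. Section 4 evaluates the rates at a fixed ratio $M/N$, and Section 5 concludes.

## 2. Problem Statement

There are $N$ transmit and $M$ receive antennas, and the received vector is $y=Hx+z$. Here $\mathbb E[xx^\dagger]=\rho I_N$, the noise has independent $\mathcal{CN}(0,1)$ entries, and $H$ has independent $\mathcal{CN}(0,1/N)$ entries. Both $M\ge1$ and $\rho>0$ may depend on $N$. We put

$$W=H^\dagger H,\qquad \mathcal I=\ln\det(I_N+\rho W),\qquad Q(a)=a^\dagger(I_N+\rho W)^{-1}a,\qquad \ell=\ln N .$$

We write "w.h.p." for "with probability tending to one", and $X\simeq Y$ if $X/Y\to1$ in probability. The letter $c$ denotes positive constants that do not depend on $N,M,\rho$.

### 2.1. MMSE Receiver

The SINR of stream $i$ satisfies $1+\gamma_i=1/Q(e_i)$. Its ergodic value $\gamma_{\rm erg}$ is the positive root of $M/\gamma=N/(1+\gamma)+N/\rho$. Define

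$$Q_0=\frac1{1+\gamma_{\rm erg}},\qquad D=\frac{N(1+\gamma_{\rm erg})}{\rho},\qquad D'=\frac M{\gamma_{\rm erg}} .$$

The equation for $\gamma_{\rm erg}$ gives

$$D'=D+N-M,\qquad D^2-\Big(M-N+\frac N\rho\Big)D=\frac{N^2}\rho. \tag{1}$$

### 2.2. IF Receiver

Let $\mathbb L=\mathbb Z[\mathrm i]^N$. For $a\in\mathbb L$, the best linear estimate of $a^\dagger x$ has mean square error $\rho Q(a)$. With lattice codes, this combination can be decoded at rates below $-\ln Q(a)$ [5, 6].

Let $\sigma_j$ be the least $r$ such that $\{a\in\mathbb L:Q(a)\le r\}$ spans a complex subspace of dimension at least $j$. Thus $\sigma_1\le\dots\le\sigma_N\le1$ are the squared successive minima. The two usual figures of merit, in nats per stream, are

$$R_{\rm eq}=-\ln\sigma_N,\qquad R_{\rm sum}=-\frac1N\sum_{j=1}^N\ln\sigma_j .$$

The first is the IF rate with equal-rate streams [5]. The second is the average of the $N$ best computation rates [9].

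### 2.3. Main Results

**Theorem 1.** *Suppose $D/\ell\to\infty$. Then w.h.p. the $\sigma_j$ are the numbers $1/(1+\gamma_i)$ in increasing order, and $\sigma_1\simeq\sigma_N\simeq Q_0$.*

If $M\ge N$ and $D=O(\ell)$, then by (1) we may pass to a subsequence along which

$$\frac{M-N}{\ell}\to\mu\in[0,\infty),\qquad \frac{N^2}{\rho\ell^2}\to\omega\in[0,\infty). \tag{2}$$

For $\theta>0$, $\tau\in\{0,1\}$ and integers $k\ge0$, define

$$\xi(\theta)=\frac2{\mu+\sqrt{\mu^2+4(\omega+\theta)}},\qquad \Lambda(\theta)=\int_0^\theta\xi,\qquad F_{\tau,k}(\theta)=\tau\xi(\theta)+\frac{k(\Lambda(\theta)-k)}\theta,$$

$$\Xi_\tau=\inf_{k\ge1-\tau}\ \sup_{\theta>0}F_{\tau,k}(\theta). \tag{3}$$

Since $\xi\le\theta^{-1/2}$, we have $\sup F_{\tau,k}\le(1+\tau/2k)^2$ for $k\ge1$, with equality if $\mu=\omega=0$. Every supremum is positive, and $F_{\tau,k}(k^2)\to1$ as $k\to\infty$. Hence $0<\Xi_\tau\le1$, and $\Xi_0=\Xi_1=1$ if $\mu=\omega=0$.

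**Theorem 2.** *Suppose $M\ge N$ and (2) holds. Put $s_N=N/(\rho\ell)$. Then:*

1. *$\sigma_1\simeq\Xi_0s_N$;*
2. *$\sigma_{\lceil tN\rceil}\simeq\Xi_1s_N$ for every fixed $t\in(0,1)$;*
3. *for every $\varepsilon>0$, w.h.p. $\sigma_N\le(1+\varepsilon)s_N$.*

*In particular, $R_{\rm sum}+\ln(\Xi_1s_N)\to0$ in probability. If $\mu=\omega=0$, then $\sigma_1\simeq\sigma_N\simeq s_N$.*

**Theorem 3.** *Fix $\varepsilon_0>0$ and suppose $1\le M\le(1-\varepsilon_0)N$. Then, for any sequence $\rho$,*

$$\frac1{\sigma_1}\simeq\frac1{\sigma_N}\simeq\max\Big\{1+\gamma_{\rm erg},\ \frac{\pi e}N\,e^{\mathcal I/N}\Big\}.$$

## 3. Technical Analysis

We first show that the exponent of [4] bounds both tails at finite $N$. Let $h(\lambda)=\lambda-1-\ln\lambda$.

**Lemma 1.** *For fixed $a\ne0$ and $\lambda\ge1$,*

$$\mathbb P\big(Q(a)\le|a|^2Q_0/\lambda\big)\le e^{-Dh(\lambda)-D'h(1/\lambda)} .$$

*For $0<\lambda\le1$, the same bound holds for $\mathbb P(Q(a)\ge|a|^2Q_0/\lambda)$.*

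*Proof.* By unitary invariance, $Q(a)/|a|^2$ has the law of $1/(1+\gamma_1)$. The exact formula of Gao, Smith and Clark [14] can be written as

$$\mathbb P(\gamma_1>t)=\mathbb P(Z\le M-1),$$

where $Z$ is the sum of independent $\mathrm{Binomial}(N-1,\frac t{1+t})$ and $\mathrm{Poisson}(Nt/\rho)$ variables. Apply Markov's inequality to $(\gamma_{\rm erg}/t)^Z$. For $t$ on either side of $\gamma_{\rm erg}$, this bounds the corresponding tail by $e^{-\Phi}$, where

$$\Phi=N\ln\frac{1+t}{1+\gamma_{\rm erg}}-M\ln\frac t{\gamma_{\rm erg}}+\frac{N(t-\gamma_{\rm erg})}\rho .$$

Put $1+t=\lambda(1+\gamma_{\rm erg})$. If $t\le0$, the event in question has probability zero. Otherwise

$$\lambda\,\frac{d\Phi}{d\lambda}=D(\lambda-1)+D'\Big(1-\frac{\gamma_{\rm erg}}t\Big).$$

The last bracket has the sign of $\lambda-1$ and modulus at least $|1-1/\lambda|$. Integrating from $\lambda=1$ proves the claim. ∎

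We also need to count lattice points.

**Lemma 2.** *(a) At most $(5N)^k$ vectors of $\mathbb L$ have $|a|^2\le k$.*

*(b) For large $N$ and $k\ge N\ell$, their number is at most $2(\pi ek/N)^N$, and hence at most $6\sqrt N$ times the volume of the ball.*

*(c) Suppose a deterministic set $\mathcal S\subset\mathbb L$ has at most $A\operatorname{vol}(B)$ points in every ball $B$ centered at the origin. Then for nonincreasing $\psi\ge0$,*

$$\mathbb E\Big[\sum_{a\in\mathcal S}\psi(Q(a))\ \Big|\ \text{spectrum of }W\Big]\le A\int_{\mathbb C^N}\psi(Q(a))\,da .$$

*Proof.* (a) Such a vector is a sum of at most $k$ of the vectors $\pm e_i,\pm\mathrm ie_i$.

(b) The number is at most $e^N\sum_ae^{-N|a|^2/k}$. By Poisson summation, this equals $(\pi ek/N)^N\big(1+O(e^{-\pi^2k/N})\big)^N$. The ball has volume $(\pi k)^N/N!$.

(c) Given the spectrum, the mean of $\psi(Q(a))$ is a nonincreasing function of $|a|$, and so a mixture of indicators of balls. The integral on the right depends only on the spectrum. ∎

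### 3.1. Region with $D\gg\ln N$

*Proof of Theorem 1.* By Lemma 1 and a union bound, $Q(e_i)/Q_0\to1$ in probability, uniformly in $i$. If $|a|^2=k\ge2$, Lemma 1 with $\lambda=2k/3$ gives $\mathbb P(Q(a)\le\frac32Q_0)\le e^{-cDk}$. Since $\sum_{k\ge2}(5N)^ke^{-cDk}\to0$, w.h.p. no such vector has $Q(a)\le\frac32Q_0$. ∎

### 3.2. Region with $M\ge N$ and $D=O(\ln N)$

Assume (2). We first dispose of vectors with large $|a|$.

Fix $X<1$ and choose $\delta>0$ with $1-\delta>X$. For $|a|^2=k$, the event $Q(a)\le Xs_N$ corresponds to $D\lambda=k\ell/X$ in Lemma 1. We have $h(\lambda)\ge(1-\delta)\lambda-\ln(1/\delta)$, so for large $k$ its probability is at most $N^{-(1-\delta)k/X+O(1)}$. By Lemma 2(a), there is a constant $k_0=k_0(X)$ such that

$$\text{w.h.p.}\quad Q(a)>Xs_N\quad\text{for all }a\in\mathbb L\text{ with }|a|^2>k_0. \tag{4}$$

For bounded $|a|$, the lattice basis can be replaced by independent Gaussian vectors.

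**Lemma 3.** *Let $d=\lceil\ell^6\rceil$. There are a positive diagonal $d\times d$ matrix $C$, determined by the spectrum of $W$, and vectors $g_1,\dots,g_N$, which given the spectrum are independent with law $\mathsf P=\mathcal{CN}(0,C)$, such that the following hold.*

*(a) For fixed $k$, the difference $\sqrt{\ell Q(a)/s_N}-|\sum_ia_ig_i|$ tends to zero in probability, uniformly over $a\in\mathbb L$ with $|a|^2\le k$.*

*(b) W.h.p. $\operatorname{tr}C\le\ell^{10}$. With $T(\theta)=\operatorname{tr}C(I+\theta C)^{-1}$, for each $\theta>0$ we have, in probability,*

$$T(\theta)/\ell\to\xi(\theta),\qquad \ell^{-1}\ln\det(I+\theta C)\to\Lambda(\theta).$$

*Proof.* Let $x_1\le\dots\le x_N$ be the eigenvalues of $W$, and put $S(\eta)=\sum_l\eta/(x_l+\eta)$. Their joint density is proportional to $\prod_{l<l'}(x_l-x_{l'})^2\prod_lx_l^{M-N}e^{-Nx_l}$. Integration by parts against $x_l/(x_l+\eta)$, summed over $l$, gives

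$$\mathbb E\big[S^2+(M-N+N\eta)S\big]=N^2\eta. \tag{5}$$

In particular $\mathbb ES\le N\sqrt\eta$. The eigenvalues form a determinantal process with Hermitian kernel, so $\operatorname{Var}\sum f(x_l)\le\mathbb E\sum f(x_l)^2$ for $f\ge0$ [15]. Hence $\operatorname{Var}S\le\mathbb ES$.

Put $\omega_N=N^2/(\rho\ell^2)$ and $c_l=(\omega_N+N^2x_l/\ell^2)^{-1}$. With $\eta=(\omega_N+\theta)\ell^2/N^2$,

$$\frac1\ell\sum_{l=1}^N\frac{c_l}{1+\theta c_l}=\frac{S(\eta)}{\ell(\omega_N+\theta)} .$$

By (5) and the variance bound, this converges in $L^1$ to $\xi(\theta)$. Its mean is at most $\theta^{-1/2}$, so we may also integrate the limit from $0$ to $\theta$.

Taking $\eta=1/(\ell N^2)$ shows that w.h.p. $x_1>\eta$, and so $c_1\le\ell^3$. Taking $\eta=\ell^{10}/N^2$ shows that w.h.p. $2S(\eta)\le\ell^6$. In that case at most $d$ eigenvalues are at most $\eta$, and

$$\sum_{l>d}c_l\le\frac{\ell^2}{N^2}\,\frac{2S(\eta)}\eta\le\ell^{-2}.$$

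Thus (b) holds for $C=\operatorname{diag}(c_1,\dots,c_d)$.

Let $U$ be the Haar unitary matrix that diagonalizes $W$. Then $\ell Q(a)/s_N=|\sum_ia_if_i|^2$, where $f_i=(\sqrt{Nc_l}\,U_{li})_l$. Realize the first $d$ rows of $U$ as $(GG^\dagger)^{-1/2}G$, with $G$ a standard complex Gaussian $d\times N$ matrix independent of the spectrum. Set $g_i=C^{1/2}Ge_i$.

W.h.p. $\|\sqrt N(GG^\dagger)^{-1/2}-I\|\le N^{-1/3}$, and all the numbers $|G_{li}|^2$ and $N|U_{li}|^2$ are at most $3\ell$. Padding $g_i$ with zeros, we obtain

$$\max_i|f_i-g_i|^2\le3d\ell^4N^{-2/3}+3/\ell\to0,$$

which gives (a). ∎

By the subsequence criterion for convergence in probability and monotonicity in $\theta$, we may now condition on the spectrum and regard $C$ as a deterministic sequence satisfying (b). Since $\theta T(\theta)$ is concave, its derivative converges too:

$$\ell^{-1}\operatorname{tr}C(I+\theta C)^{-2}\to(\theta\xi)'(\theta). \tag{6}$$

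#### Canceling a given vector

Fix $k\ge1$ and $\theta>0$. For $g\in\mathbb C^d$, let $\pi_g$ be the law of $(y_1,\dots,y_k)$ whose density with respect to $\mathsf P^{\otimes k}$ is

$$L=Z_g^{-1}\exp\Big(-\frac\theta k\,|g+y_1+\dots+y_k|^2\Big).$$

Put $A(g)=g^\dagger(I+\theta C)^{-1}g$. Gaussian integration gives the normalization, the mean squared residual $E(g)$ and the relative entropy $K(g)$:

$$\begin{aligned}-\ln Z_g&=\ln\det(I+\theta C)+\tfrac\theta kA(g),\\ E(g)&=\mathbb E_{\pi_g}|g+\textstyle\sum y_s|^2=|(I+\theta C)^{-1}g|^2+kT(\theta),\\ K(g)&=\mathbb E_{\pi_g}\ln L=-\ln Z_g-\tfrac\theta kE(g).\end{aligned} \tag{7}$$

The next lemma is a truncated second moment argument. Similar arguments are used for sparse regression codes [16].

**Lemma 4.** *Fix $\delta\in(0,1/3)$ and $A_0<\infty$. Suppose that $g$ and $\mathcal B\subset\mathbb C^d$ satisfy*

$$A(g)\le A_0\ell,\qquad K(g)\le(1-3\delta)k\ell,\qquad \pi_g(y_1\in\mathcal B)\le\frac1{4k}.$$

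*Take at least $N^{1-\delta}$ independent samples from $\mathsf P$. For large $N$, uniformly in $g$ and $\mathcal B$, with probability at least $1-N^{-2}$ some $k$ of them lie outside $\mathcal B$ and satisfy $|g+\sum y_s|^2\le E(g)+\delta\ell$.*

*Proof.* For $J\subset\{1,\dots,k\}$ with $|J|=s\ge1$, let $L_J$ be the marginal density of $(y_i)_{i\in J}$. Put $K_s=\mathbb E_{\pi_g}\ln L_J$ and $K_0=0$. The increment $K_s-K_{s-1}$ is the mean relative entropy, with respect to $\mathsf P$, of $y_s$ given $y_1,\dots,y_{s-1}$. By exchangeability and convexity it is nondecreasing in $s$. Therefore

$$0\le K_s\le\tfrac skK(g)\le(1-3\delta)s\ell .$$

Put $y=g+\sum_{i\in J}y_i$ and $B=\frac\theta k\big(I+\frac{k-s}k\theta C\big)^{-1}$. Then

$$\ln L_J=-\ln Z_g-\ln\det\big(I+\tfrac{k-s}k\theta C\big)-y^\dagger By .$$

Under $\pi_g$, the vector $y$ is Gaussian with inverse covariance $(sC)^{-1}+B$. Thus $B^{1/2}y$ has covariance at most $I$, and

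$$\operatorname{Var}_{\pi_g}\ln L_J\le2\,\mathbb E_{\pi_g}[y^\dagger By]\le-2\ln Z_g=O(\ell). \tag{8}$$

The second inequality uses $K_s\ge0$. The case $s=k$ also controls the variance of the squared residual.

Let $\mathcal A$ be the set of tuples that avoid $\mathcal B$, have squared residual at most $E(g)+\delta\ell$, and satisfy $L_J\le N^{(1-2\delta)|J|}$ for all nonempty $J$. By Chebyshev's inequality, $\pi_g(\mathcal A)\ge1/2$ for large $N$.

Take $k$ disjoint groups of $n=\lceil N^{1-3\delta/2}\rceil$ samples. Let $Y$ be the average of $L1_{\mathcal A}$ over the $n^k$ tuples with one sample from each group, so that $\mathbb EY\ge1/2$. Disjoint tuples are independent. The pairs of tuples that agree exactly on $J\neq\emptyset$ form a fraction at most $n^{-|J|}$ of all pairs. For each such pair, the mean of the product is at most $\mathbb E[L1_{\mathcal A}L_J]\le N^{(1-2\delta)|J|}$.

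Hence $\operatorname{Var}Y\le2^kN^{-\delta/2}$, and $\mathbb P(Y=0)\le1/2$ for large $N$. There are enough samples for $cN^{\delta/2}$ independent repetitions. ∎

#### Proof of parts 1 and 2 of Theorem 2

Take $g=0$ if $\tau=0$, and $g\sim\mathsf P$ if $\tau=1$. The quadratic forms in $g$ in (7) have variance $O(\ell)$. By Lemma 3 and (6), in probability,

$$\frac{A(g)}\ell\to\tau\xi,\qquad \frac{E(g)}\ell\to\mathsf e:=k\xi+\tau(\theta\xi)',\qquad \frac{K(g)}\ell\to k+\frac\theta k\big(F_{\tau,k}-\mathsf e\big). \tag{9}$$

*Lower bounds.* Let $X<\Xi_\tau$. By (4) and Lemma 3(a), it suffices to consider vectors with $|a|^2\le k_0$ and $|\sum a_ig_i|^2\le X\ell$.

For each $k\le k_0$ allowed in (3), choose $\theta$ with $F_{\tau,k}(\theta)>X$. If $|b|^2=k\ge1$, then $\sum b_sg_s\sim\mathcal{CN}(0,kC)$. For a deterministic $g$ with $A(g)\ge(\tau\xi-o(1))\ell$, Markov's inequality and (7) give

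$$\mathbb P\big(|g+\textstyle\sum b_sg_s|^2\le X\ell\big)\le e^{\theta X\ell/k}Z_g\le N^{-k-c}.$$

There are $O(N^k)$ choices of $b$. For $\tau=0$, this gives the lower bound on $\sigma_1$.

For $\tau=1$, fix $i$ and condition on $g_i$. Write $a=a_ie_i+b$ with $a_i\ne0$ and $b_i=0$, and apply the bound to $g=a_ig_i$. The case $b=0$ follows from $|a_ig_i|^2\ge A(g_i)$ and (9). Thus $i$ belongs to the support of a vector under consideration with probability $o(1)$. W.h.p. all these vectors are therefore supported on a common set of $o(N)$ coordinates. This gives the lower bound on $\sigma_{\lceil tN\rceil}$.

*Upper bounds.* Fix $k\ge1$ and $X>\sup F_{\tau,k}$. We claim that some $\theta$ makes $\mathsf e<X$ and the last limit in (9) less than $k$.

Any $\theta$ with $\sup F_{\tau,k}<\mathsf e(\theta)<X$ will do. Suppose there is none. Since $\mathsf e$ is continuous and tends to zero at infinity, we then have $\mathsf e\le\sup F_{\tau,k}$ everywhere. A small $\theta$ now works, because the last limit in (9) is at most $\Lambda+\theta\xi$, which tends to zero with $\theta$.

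So Lemma 4 applies w.h.p., with $\mathcal B=\emptyset$ and a small $\delta$. For $\tau=0$ it gives $\sigma_1\le Xs_N$ w.h.p. For $\tau=1$, use the first $\lceil N^{1-\delta}\rceil$ vectors as samples and each later $g_i$ as the target. W.h.p., for all but $o(N)$ indices $i$, we obtain a vector $e_i+b^{(i)}$ with $Q\le Xs_N$. These vectors are linearly independent, since every $b^{(i)}$ is supported on the sample indices.

It remains to treat $\tau=1$ and $k=0$, where $\sup F_{1,0}=\xi(0^+)$. If this is finite, (1) gives $D/\ell\to1/\xi(0^+)$. Lemma 1 then gives $Q(e_i)\simeq Q_0\simeq\xi(0^+)s_N$ for each $i$, so unit vectors suffice. ∎

#### Proof of part 3 of Theorem 2

We must now span all of $\mathbb C^N$. The quantity $Q(a)/s_N=(\ell/N)\,a^\dagger(W+\rho^{-1})^{-1}a$ increases when rows of $H$ are deleted or $\rho$ is increased. We may therefore assume $M=N$ and $\rho\ge N^2$, so that $\xi=\theta^{-1/2}$ and $\Lambda=2\sqrt\theta$.

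Fix $\delta\in(0,1/10)$ and an integer $k\ge64/\delta$. Put $\sqrt\theta=(1-4\delta)k$ and $r=(1+10\delta)\ell$. Let $\mathcal V$ be the span of all $a\in\mathbb L$ with $|a|^2\le k+1$ and $|\sum a_ig_i|\le\sqrt r+1$. By Lemma 3(a), it suffices to show that w.h.p. $\mathcal V=\mathbb C^N$.

*Step 1: every relevant target can be canceled.* Call $g$ *tame* if $\theta A(g)\le3k\ell$. Put $z_l=\theta c_l/(1+\theta c_l)<1$. For large $N$, $\sum z_l=\theta T\le k\ell$. If $g\sim\mathsf P$, then

$$\mathbb Ee^{\theta A(g)/2}=\prod_l(1-z_l/2)^{-1}\le e^{k\ell}.$$

So $g$ is tame with probability at least $1-N^{-2}$.

We have $kT\le E(g)\le kT+A(g)$. For tame $g$ and large $N$, (7) therefore gives

$$E(g)+\delta\ell\le r,\qquad K(g)\le\big((1-4\delta)k+4\big)\ell\le(1-3\delta)k\ell .$$

Under $\pi_g$, the coordinates of $y_1$ are independent Gaussians. Coordinate $l$ has variance $c_l(1-z_l/k)$, and its mean is $-z_l/k$ times coordinate $l$ of $g$. Hence

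$$K_1\le\frac{\theta T+\theta A(g)}{k^2}\le\frac{\delta\ell}{16}.$$

If $\mathsf P(\mathcal B)\le N^{-\delta/4}$, it follows from (8) that

$$\pi_g(y_1\in\mathcal B)\le\pi_g\big(L_{\{1\}}>N^{\delta/8}\big)+N^{-\delta/8}\to0 .$$

Thus Lemma 4 applies to every tame $g$ and every such $\mathcal B$.

*Step 2: saturating a small set of coordinates.* Let $n=\lceil N^{1-\delta}\rceil$, and regard $\mathbb C^n$ as the first $n$ coordinates of $\mathbb C^N$. Put

$$\mathcal N(g)=\Big\{b\in\{0,\pm1\}^n:\ |b|^2\le k,\ \big|g+\textstyle\sum_{s\le n}b_sg_s\big|\le\sqrt r+1\Big\}.$$

Call $g$ *covered* if some $b\in\mathcal N(g)$ has residual at most $\sqrt r$. By Step 1, an independent $g\sim\mathsf P$ is covered with probability at least $1-2N^{-2}$.

For a subspace $V\subset\mathbb C^n$, call $g$ *$V$-ambiguous* if $\mathcal N(g)$ meets two cosets of $V$. Reveal the next $n'=\lfloor N/4\rfloor$ vectors one at a time. Starting from $V_0=0$, let $V_t$ be spanned by $V_{t-1}$ and all differences of elements of $\mathcal N(g_{n+t})$. Since $e_{n+t}+b\in\mathcal V$ for each $b\in\mathcal N(g_{n+t})$, we have $V_t\subset\mathcal V$.

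Let $q_t$ be the $\mathsf P$-measure of the $V_t$-ambiguous points. It is nonincreasing in $t$, and it equals the conditional probability that the dimension grows at the next step. The dimension grows at most $n$ times. Therefore $V=V_{n'}$ satisfies

$$\mathbb Eq_{n'}\le n/n'=O(N^{-\delta}).$$

*Step 3: rotating $g$ into $-g$.* Let $g\sim\mathsf P$ be independent of the revealed vectors. Put $m=\lceil N^{\delta/2}\rceil$ and $g^{(s)}=e^{\mathrm i\pi s/m}g$ for $0\le s\le m$. Each $g^{(s)}$ has law $\mathsf P$, and $\mathbb E|g|^2\le\ell^{10}$. Outside an event of probability $O(N^{-\delta/2})$, all these points are covered, none is $V$-ambiguous, and consecutive points are at distance at most one.

In that case consecutive sets $\mathcal N(g^{(s)})$ intersect, so they all lie in one coset of $V$. But $\mathcal N(-g)=-\mathcal N(g)$. Hence any $b\in\mathcal N(g)$ has $2b\in V$, and so $b\in V$.

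By Markov's inequality, the set $\mathcal B=\{g:\mathcal N(g)\cap V=\emptyset\}$ has $\mathsf P(\mathcal B)\le N^{-\delta/4}$ w.h.p. Moreover,

$$i>n\ \text{ and }\ g_i\notin\mathcal B\quad\Longrightarrow\quad e_i\in\mathcal V. \tag{10}$$

*Step 4: all coordinates.* W.h.p. all $N$ vectors $g_i$ are tame. Fix any $i$, and condition on $g_i$ and the revealed vectors. Apply Lemma 4 with target $g_i$, the set $\mathcal B$, and the remaining vectors as samples. With failure probability at most $N^{-2}$, we find

$$e_i+e_{i_1}+\dots+e_{i_k}\in\mathcal V\qquad\text{with all }g_{i_s}\notin\mathcal B .$$

By (10), $e_i\in\mathcal V$. A union bound over $i$ completes the proof. ∎

### 3.3. Region with $M\le(1-\varepsilon_0)N$

We now prove Theorem 3. By the standard limits for extreme singular values and Gaussian concentration [15, 17], the $M$ singular values of $H$ lie in $[c,3]$ with probability $1-e^{-cN}$. On this event, $\mathcal I$ agrees with a function of $H$ that is $O(\sqrt N)$-Lipschitz in the Frobenius norm, uniformly in $\rho$. So there is a deterministic $\mathcal I_0$ for which the spectral event

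$$\Omega=\{\|H\|\le3,\ |\mathcal I-\mathcal I_0|\le\sqrt N\}$$

has probability at least $1-e^{-cN}$.

Put $r_*=\frac N{\pi e}e^{-\mathcal I_0/N}$. On $\Omega$, for fixed $x>0$,

$$\operatorname{vol}\{Q\le xr_*\}=\frac{(\pi xr_*)^Ne^{\mathcal I}}{N!}=x^Ne^{o(N)}. \tag{11}$$

We must show that $\sigma_1\simeq\sigma_N\simeq\min(Q_0,r_*)$.

#### Lower bound

By (1), $D'\ge N-M\ge\varepsilon_0N$, and hence $Q_0\ge\varepsilon_0$. Lemma 1 shows that $Q(e_i)\simeq Q_0$ uniformly in $i$. It also shows that w.h.p. $Q(a)>\frac32Q_0$ for all the $e^{o(N)}$ vectors with $2\le|a|^2\le\sqrt N$.

The set $\mathcal Z=\{a\in\mathbb L:|a|^2\le30N\ell^2\}$ has $e^{o(N\ell)}$ elements, by Lemma 2(b). Lemma 1 gives

$$\mathbb P\big(Q(a)\le3N^{1/4}\big)\le e^{-cN\ell}\qquad\text{if }|a|^2>\sqrt N, \tag{12}$$

which disposes of the other nonzero vectors of $\mathcal Z$.

Finally, by Lemma 2(b,c) and (11), w.h.p. no vector outside $\mathcal Z$ has $Q(a)\le(1-\varepsilon)r_*$. Thus $\sigma_1\ge(1-\varepsilon)\min(Q_0,r_*)$ w.h.p., for every $\varepsilon>0$.

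#### Upper bound

The unit vectors give $\sigma_N\le(1+\varepsilon)Q_0$ w.h.p., so we may assume $r_*\le1$. We will show that the short vectors, with suitable weights, have a nonsingular covariance matrix. The calculation replaces Rogers' second moment formula [12].

Fix $\varepsilon\in(0,1/10)$ and set

$$r=e^{3\varepsilon}r_*,\qquad \nu=N/r\ge N/2,\qquad \kappa=\nu^{\varepsilon_0/4}.$$

On $\Omega$ we have $(1+9\rho)^M\ge e^{\mathcal I}\ge(\nu/10)^N$ for large $N$. It follows that

$$\rho^M\ge(\nu/100)^N. \tag{13}$$

Let $\phi_s$ denote the $\mathcal{CN}(0,sI)$ density. For $a\in\mathbb L$ and a receive filter $b\in\mathbb C^M$, define

$$v=\sqrt\nu\,\big(b/\sqrt\rho,\ a-H^\dagger b\big)\in\mathbb C^{M+N},\qquad \mathfrak m(a,db)=\phi_{\rho/\nu}(b)\,\phi_{1/\nu}(a-H^\dagger b)\,db .$$

Integrating over $b$ gives the weight

$$w(a)=(\nu/\pi)^Ne^{-\mathcal I-\nu Q(a)},\qquad \int_{\mathbb C^N}w(a)\,da=1 .$$

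Let $\tilde{\mathfrak m}$ be the restriction of $\mathfrak m$ by the following conditions:

- (i) $|b|^2\ge4N\kappa$ and $|v|^2\le3N$;
- (ii) $|a|^2\ge N\kappa$;
- (iii) $|Q(a)-r|\le\varepsilon r$, and $\Omega$ occurs.

Under (iii), $w(a)\le e^{-2\varepsilon N+o(N)}\le e^{-\varepsilon N}$.

Put $\Sigma=\int vv^\dagger d\tilde{\mathfrak m}$, which is a bounded random matrix for each $N$. We claim that

$$\mathbb E\operatorname{tr}\Sigma\ge M+N-o(1),\qquad \mathbb E\operatorname{tr}\Sigma^2\le M+N+o(1). \tag{14}$$

These bounds imply $\mathbb E\operatorname{tr}(\Sigma-I)^2\to0$, so w.h.p. $\Sigma$ is nonsingular. Since $a$ is a surjective linear function of $v$, the lattice vectors that satisfy (iii) then span $\mathbb C^N$. Hence $\sigma_N\le(1+\varepsilon)r$ w.h.p., as required. It remains to prove (14).

*First moment.* Suppose $|b|^2\ge4N\kappa$. The entries of $H^\dagger b$ are then independent Gaussians of variance at least $4\kappa$, so by Poisson summation its density modulo $\mathbb L$ is $1+O(Ne^{-\kappa})$. Up to this factor, the mean measure of $v$ on the set (i) is standard Gaussian.

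Under the standard Gaussian law, $|v|^2>3N$ has probability at most $e^{-cN}$. By (13), $|b|^2<4N\kappa$ has probability at most

$$\frac{(4N\kappa\nu/\rho)^M}{M!}\le e^{4N}100^N\nu^{-\varepsilon_0N/2}.$$

So if only (i) is imposed, the mean of $\operatorname{tr}\Sigma$ is $M+N+o(1)$. As $|v|^2\le3N$, it suffices to check that (ii) and (iii) remove an exponentially small expected mass.

For (ii), note that $\mathbb E\phi_{1/\nu}(a-H^\dagger b)\le(4\pi\kappa)^{-N}$. By Lemma 2(b), the loss is at most $2(e/4)^N$.

For (iii), apply Lemma 2(c) to the vectors satisfying (ii), with $A=6\sqrt N$. The event $\Omega^c$ costs at most $6\sqrt N\,\mathbb P(\Omega^c)$. For $|t|<1$, the function $we^{t\nu Q}$ decreases in $Q$ and has integral $(1-t)^{-N}$. Chernoff's bound therefore shows that the region $|\nu Q-N|>\varepsilon N$ costs at most $e^{-cN}$. This proves the first part of (14).

*Second moment.* We have $\operatorname{tr}\Sigma^2=\iint|v^\dagger v'|^2\,d\tilde{\mathfrak m}\,d\tilde{\mathfrak m}$. For $p,q\in\mathbb Z[\mathrm i]$, put

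$$\Gamma(p,q)=\frac{|pb+qb'|^2}N+\frac{|p|^2+|q|^2}\nu .$$

Call $(b,b')$ *resonant* if $\Gamma(p,q)\le\ell^2$ for some $(p,q)\ne0$. We may take $p$ and $q$ coprime.

For nonresonant pairs, drop the conditions (i)–(iii), which is allowed because the integrand is nonnegative. Fix $b,b'$, and let $v_1,v_1'$ be the first blocks of $v,v'$. Consider

$$f(u,u')=|v_1^\dagger v_1'+\nu u^\dagger u'|^2\,\phi_{1/\nu}(u)\,\phi_{1/\nu}(u').$$

Poisson summation, with the pairing $\operatorname{Re}(y^{T}u)$, gives

$$\mathbb E\sum_{a,a'}f(a-H^\dagger b,\,a'-H^\dagger b')=\sum_{y,y'\in\mathbb L}\hat f(y,y')\exp\Big(-\frac{\pi^2}N\sum_{i=1}^N|y_ib+y_i'b'|^2\Big).$$

The zero term, integrated over all $b,b'$, is $\mathbb E|v^\dagger v'|^2=M+N$ for independent standard Gaussian vectors.

The transform $\hat f$ equals $e^{-\pi^2(|y|^2+|y'|^2)/\nu}$ times a polynomial of degree at most four in $(y,y')/\sqrt\nu$. Consequently

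$$|\hat f(y,y')|\le N^{O(1)}(1+|v_1|^2)(1+|v_1'|^2)\,e^{-(|y|^2+|y'|^2)/\nu}.$$

Apart from this prefactor, the nonzero terms sum to at most $\big(\sum_{p,q}e^{-\Gamma(p,q)}\big)^N-1$. The form $\Gamma$ defines a lattice of real dimension four whose minimum distance exceeds $\ell$. By a packing bound, $\sum_{p,q}e^{-\Gamma(p,q)}=1+O(e^{-\ell^2/2})$. Hence nonresonant pairs contribute at most $M+N+o(1)$.

For a resonant pair, put $s=|p|^2+|q|^2\le\nu\ell^2$ and $\Delta=pa+qa'$. By (i) and $\|H\|\le3$,

$$|\Delta|^2\le18|pb+qb'|^2+12Ns/\nu\le30N\ell^2 .$$

Thus $\Delta\in\mathcal Z$. By (ii), neither $p$ nor $q$ is zero when $N$ is large. There are two cases.

*Case $s>N^{1/4}$.* By symmetry, assume $|q|\ge|p|$. Given $p,q,\Delta$, the vector $a$ determines $a'$, and $a$ lies in one coset of $q\mathbb L$. A fundamental cube of this coset has volume $|q|^{2N}$ and circumradius at most $|q|\sqrt N$. So the points of the coset that satisfy (ii) obey the hypothesis of Lemma 2(c) with

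$$A=\big(|q|^{-1}+\kappa^{-1/2}\big)^{2N}\le\big(8/\min(s,\kappa)\big)^N .$$

Use $\int w=1$, $w(a')\le1$ and $|v^\dagger v'|^2\le9N^2$. The expected contribution is at most

$$18N^2|\mathcal Z|\sum_{(p,q):\ N^{1/4}<s\le\nu\ell^2}\big(8/\min(s,\kappa)\big)^N\le e^{o(N\ell)}\big(e^{-cN\ell}+\nu^2\kappa^{-N}\big).$$

This tends to zero, since $\nu^2\kappa^{-N}\le(N/2)^{2-\varepsilon_0N/4}$.

*Case $s\le N^{1/4}$.* Now $Q(\Delta)\le s\,(Q(a)+Q(a'))\le3N^{1/4}$. Let $Y$ be the number of $\Delta\in\mathcal Z$ with this property. By (12) and Lemma 2(a),

$$\mathbb EY^2\le e^{o(N)}+|\mathcal Z|^3e^{-cN\ell}=e^{o(N)}.$$

Each $a$ has at most $NY$ partners $a'$, and each partner has weight at most $e^{-\varepsilon N}$. The contribution is therefore at most $3N^2Ye^{-\varepsilon N}\operatorname{tr}\Sigma$. Since $(\operatorname{tr}\Sigma)^2\le2N\operatorname{tr}\Sigma^2$, its mean is at most $e^{-\varepsilon N/2}(\mathbb E\operatorname{tr}\Sigma^2)^{1/2}$ by the Cauchy–Schwarz inequality.

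Adding the three contributions gives

$$\mathbb E\operatorname{tr}\Sigma^2\le M+N+o(1)+e^{-\varepsilon N/2}\big(\mathbb E\operatorname{tr}\Sigma^2\big)^{1/2}.$$

The left side is finite, so the second part of (14) follows. This proves Theorem 3. ∎

## 4. Rates at a Fixed Antenna Ratio

All error terms in this section vanish in probability.

*More receive than transmit antennas.* By (1), $D>M-N$. If $M-N\gg\ln N$, and in particular if $M/N\to\alpha>1$, Theorem 1 applies for every $\rho$. The optimal IF receiver is then w.h.p. the MMSE receiver.

*Square channels.* For $M=N$ we have $D\ge N/\sqrt\rho$, so Theorem 1 covers $\rho\ll N^2/\ln^2N$. In Theorem 2, put $s=\sqrt\omega$ and $y=\sqrt{\omega+\theta}$. Then

$$F_{1,k}=1+\frac1y-\frac{2s}{y+s}-\frac{(y-s-k)^2}{y^2-s^2}.$$

If $s\le\frac12$, letting $y\to s+k$ gives $\sup F_{1,k}\ge1$ for every $k$. Hence $\Xi_1=1$, and parts 2 and 3 of Theorem 2 give

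$$R_{\rm eq}=R_{\rm sum}+o(1)=\ln\frac{\rho\ln N}N+o(1)\qquad\text{for }\rho\ge\frac{4N^2}{\ln^2N}. \tag{15}$$

The constant $4$ is sharp for $R_{\rm sum}$. Indeed, if $s>\frac12$, then $F_{1,k}<1$ for $y>s/(2s-1)$, and $F_{1,k}\to0$ as $y\to\infty$. For the remaining $y$ it is negative once $k$ is large. Thus $\Xi_1<1$.

A zero-forcing stream on a square channel has SINR of order $\rho/N$ [4], so (15) is a gain by a factor of order $\ln N$. Since $\mathcal I/N=\ln\rho-1+o(1)$ here, a loss of $\ln N-\ln\ln N-1+o(1)$ per stream remains.

*Overloaded channels.* Let $M/N\to\alpha\in(0,1)$ and $\rho\to\infty$. Then $1+\gamma_{\rm erg}\to1/(1-\alpha)$, so the MMSE rate saturates. By Theorem 3, the IF rate stays at this level until $\rho=N^{1/\alpha+o(1)}$. Beyond the transition,

$$R_{\rm eq}=R_{\rm sum}+o(1)=\frac{\mathcal I}N-\ln\frac N{\pi e}+o(1).$$

For comparison, Minkowski's second theorem gives $\prod_j\sigma_j\le(4/\pi)^NN!\,e^{-\mathcal I}$ for every matrix $H$. No channel therefore loses more than $\ln(4N/\pi e)+o(1)$ per stream in sum rate. A typical overloaded Rayleigh channel beyond the transition comes within $2+o(1)$ bits per stream of this worst case.

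## 5. Conclusion

We have determined the large-system sum rate of the integer-forcing receiver on i.i.d. Rayleigh channels, at every signal-to-noise ratio, when $M\ge N$ or $\limsup M/N<1$. Three kinds of integer vectors attain it:

- Unit vectors are optimal when the tails found in [4] are thin enough.
- Sparse combinations take over on nearly square channels with $M\geq N$ at high signal-to-noise ratio.
- Dense combinations take over on overloaded channels at high signal-to-noise ratio, and all $N$ minima are then fixed by a volume.

In all three cases, a gain over MMSE requires $\rho$ to grow at least polynomially with $N$. These are asymptotic statements. In the square case the large parameter is only $\ln N$, so they do not conflict with the gains observed for small arrays.

Some questions remain open. When $\Xi_1<1$ in Theorem 2, we have only placed $\sigma_N/s_N$ between $\Xi_1$ and $1$, so $R_{\rm eq}$ is known there up to an additive constant. Channels with $M<N$ and $M/N\to1$ are covered only when Theorem 1 applies. Finally, our proofs do not give an efficient way to find the dense vectors of Theorem 3.
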